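# The Price of Forgetting in State-wise Safe Reinforcement Learning: A Square-Root Law for Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** To enforce each of $m$ state-wise constraints with high probability, recent safe reinforcement learning methods add one running maximum per constraint to the state. Even with fixed thresholds, this multiplies the number of states by up to $2^m$. We determine what is lost when a policy keeps only $b$ bits of memory and nothing is assumed about the dynamics. For $8\log_2(2m)\le b\le m$, every policy in every finite Markov decision process can be replaced by a $b$-bit controller that has the same return and multiplies each violation probability by at most $O(\sqrt{(m/b)\log(2m/b)})$. The bound does not depend on the horizon, the number of states or the risk levels. A factor $\Omega(\sqrt{m/b})$ is unavoidable. More generally, for horizon $H$ and $2^d$ time–state pairs, and for $b$ at least of order $\log^2m$, the worst-case factor is $1+\min\{H,\sqrt{m/b},d/b\}$ up to $O(\log^2m)$.

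**Keywords:** State-wise Constraint, Chance Constraint, State Augmentation, Finite-Memory Control, Safe Reinforcement Learning

## 1 Introduction

Safe reinforcement learning (RL) maximizes return subject to constraints. In the classical setting the constraints bound expected cumulative costs (Achiam et al., 2017). In robotics it is often more natural to bound the cost of every transition. State-wise constrained policy optimization (SCPO; Zhao et al., 2024a) controls the expectation of the largest cost in an episode. Its successor ASCPO (Zhao et al., 2024b) sets a stronger goal: each of $m$ constraints should hold throughout the episode with a prescribed probability, whatever the dynamics are.

Both methods rest on the *maximum Markov decision process* (MMDP), which shows the policy the running maximum of every cost. This information is useful. A constraint that has already been violated in an episode can be violated again without raising its violation probability. A policy with memory can therefore confine the damage of a bad episode to a few constraints.

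The augmentation is also expensive. A system may have one constraint for each joint, contact pair or protected object, and the augmented state space is exponential in their number. Reachability-based methods (Fisac et al., 2019; Yu et al., 2022) use no augmentation at all. This raises the question of how much memory high-probability state-wise safety needs.

Suppose that the return must be preserved and only $b$ bits may be kept. A memoryless policy can achieve this while multiplying each violation probability by at most the horizon $H$. If all constraints have the same risk level, merging them into $b$ groups multiplies that level by at most $\lceil m/b\rceil$. We show that the true price is the square root of the second bound, up to a logarithmic factor. The contributions are as follows.

- **An upper bound for arbitrary dynamics** (Theorem 1). With $b\ge8\log_2(2m)$ bits, the return of any policy can be matched while each violation probability grows by at most a factor $1+23\sqrt{(m/b)\ln(1+8m/b)}$. In particular, polynomially many memory states give a factor $1+7\sqrt m$.
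- **A nearly matching lower bound** (Theorem 3). On some systems, every $b$-bit controller that matches the return loses a factor $\sqrt{m/b}/32$. Any constant factor therefore needs $\Omega(m)$ bits, as many as the MMDP uses.
- **The dependence on the size of the system** (Theorem 2 and Corollary 1). With $2^d$ time–state pairs and $b$ at least of order $\log^2m$, the price is $1+\min\{H,\sqrt{m/b},d/b\}$ up to $O(\log^2m)$.

The upper bounds come from one construction. The controller acts on a fictitious record of past violations. When the record becomes too expensive to store, the controller resamples it with random numbers shared across all states. Resampling leaves the return unchanged, and an entropy argument shows that it is rarely needed.

## 2 Related Work

**High-probability constraints.** ASCPO bounds the tail of each running maximum through its mean and variance. Tangri and Calliess (2026) also use a moment bound, and Lu and Yi (2026) learn chance-constrained policies on an augmented state. For one joint chance constraint, Schmid et al. (2023) show that one violation flag and a mixture of two policies are optimal. These works fix an augmentation and optimize over it. We ask what the best augmentation of a given size can achieve.

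**Memory in multi-objective control.** Markov policies reproduce the state–action marginals of any policy (Derman and Strauch, 1966), but not its probabilities of ever visiting given sets. For several reachability objectives, memory exponential in their number suffices (Etessami et al., 2008). Randour et al. (2017) show that it is necessary for exact satisfaction, and they treat percentile constraints on maxima. Delgrange et al. (2020) synthesize strategies under a memory bound. Main and Randour (2025) bound the number of strategies that must be mixed. Kutay et al. (2026) prove memory lower bounds under partial observation. We know of no published trade-off between memory and violation probabilities that is independent of the system.

**Techniques.** Several ingredients are borrowed. Sampling with shared random numbers goes back at least to Broder (1997), and we use the exponential race in the form of Li and El Gamal (2018). Keeping only heavy atoms by subtracting a common amount is the idea of Misra and Gries (1982). The binary blocks in Theorem 2 follow Bentley and Saxe (1980). The lower bound uses the standard counting argument for bipartite expanders (Vadhan, 2012). The main new step is Proposition 3, which bounds the number of resamplings even though each one affects the future of the controlled system.

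## 3 Problem Formulation

### 3.1 State-wise Constrained Markov Decision Process

An *instance* consists of finite state and action sets $\mathcal S$ and $\mathcal A$, an initial law, a transition kernel $P$, a horizon $H$, a reward $R$, costs $C_1,\dots,C_m$ and thresholds $w_1,\dots,w_m$. A policy $\pi$ may be randomized and may depend on the whole history. Its return is
$$\mathcal J(\pi)=\mathbb E_\pi\sum_{t=0}^{H-1}\gamma^tR(s_t,a_t,s_{t+1}),\qquad 0<\gamma\le1 .$$
The maximum state-wise cost and the violation probability of constraint $i$ are
$$\mathcal D_i=\max_{0\le t<H}C_i(s_t,a_t,s_{t+1}),\qquad p_i(\pi)=\Pr_\pi(\mathcal D_i>w_i).$$
The high-probability state-wise problem is
$$\max_\pi\ \mathcal J(\pi)\quad\text{s.t.}\quad p_i(\pi)\le\delta_i\ \text{ for all } i\in[m].\tag{1}$$

Let $v_t=\{i:C_i(s_t,a_t,s_{t+1})>w_i\}$ and $B_t=v_0\cup\dots\cup v_{t-1}$. Then $p_i(\pi)=\Pr_\pi(i\in B_H)$. An MMDP policy can read $B_t$ from its running maxima.

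### 3.2 Controllers with Bounded Memory

**Definition 1 (Controller).** A controller with a finite memory set $\mathcal Y$ draws $y_0$ given $s_0$, draws $a_t$ given $(t,s_t,y_t)$, and draws $y_{t+1}$ given $(t,s_t,y_t,a_t,s_{t+1})$. Each draw uses fresh randomness. The controller has $b$ bits if $|\mathcal Y|\le2^b$, where $b$ is a positive integer.

The clock is free, but any randomness that persists over time must be stored in $\mathcal Y$. We call $(s_t,y_t,a_t,s_{t+1},y_{t+1})$ the *step* at time $t$. A triple $(t,s,y)$ is *reachable* if it has positive probability. A *mixture* is a finitely supported distribution over controllers, one of which is drawn before the episode.

### 3.3 The Price of Forgetting

**Definition 2 (Price of Forgetting).** Consider the instances with at most $m$ constraints, horizon at most $H$, and horizon times $|\mathcal S|$ at most $2^d$. Let $\Gamma(m,b,H,d)$ be the least $\Gamma\ge1$ such that, for every such instance and every policy $\pi$, some $b$-bit controller $\sigma$ satisfies
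$$\mathcal J(\sigma)\ge\mathcal J(\pi),\qquad p_i(\sigma)\le\Gamma\,p_i(\pi)\quad\text{for all } i .$$
For arbitrary dynamics, let $\Gamma(m,b)=\sup_{H,d}\Gamma(m,b,H,d)$.

We assume $m\ge2$ throughout.

**Remark 1.** With fixed thresholds, $B_t$ carries information only after a violation. The question therefore concerns systems that keep running after a violation, as in the hazard tasks of Zhao et al. (2024b).

## 4 Compressing the Running Maxima

| Notation | Description |
|---|---|
| $B_t$ | Constraints violated before time $t$ |
| $\lambda(U)$ | Total weight $\sum_{i\in U}\lambda_i$ of a set of constraints |
| $W$ | Weighted risk $\sum_i\lambda_ip_i(\pi)$ of the given policy |
| $u_t$ | Scale: $\lambda(B_t)$ rounded down to a power of two |
| $F_t$ | Cover: constraints currently treated as paid for |
| $x,\ z$ | The register to be compressed, and the rest of the memory |

### 4.1 Surrogate for the Violation Probabilities

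We use three propositions, all proved in Appendix A. The first is the argument of Derman and Strauch (1966) applied to an arbitrary statistic.

**Proposition 1 (Projection).** Let $\pi$ be a policy, and let $y_t$ be a function of the history $(s_0,a_0,\dots,s_t)$. There is a controller with the same memory values whose step at each time has the same law as under $\pi$.

Taking $y_t$ constant gives a memoryless controller $\sigma$ with the same return and with $p_i(\sigma)\le\sum_t\Pr_\pi(i\in v_t)\le Hp_i(\pi)$. Hence
$$\Gamma(m,b,H,d)\le H.\tag{2}$$

The second proposition reduces $m$ inequalities to one.

**Proposition 2 (Weighted Sums Suffice).** Fix $\pi$, $\Gamma$ and $Y$. Suppose that for every $\lambda\in(0,\infty)^m$ some mixture of controllers, each with at most $Y$ memory values, has return $\mathcal J(\pi)$ and satisfies $\sum_i\lambda_ip_i\le\Gamma\sum_i\lambda_ip_i(\pi)$. Then one controller with at most $(m+2)Y$ memory values has return $\mathcal J(\pi)$ and satisfies $p_i\le\Gamma p_i(\pi)$ for every $i$.

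Fix $\lambda\in(0,\infty)^m$. Violation probabilities are not determined by the laws of single steps, so we bound them by a quantity that is.

**Definition 3 (Cover).** A cover of a controller is any family of sets $F_t(s,y)\subseteq[m]$. Writing $F_t=F_t(s_t,y_t)$, its cost is
$$\mathrm{cost}(F)=\mathbb E\Big[\lambda(F_0)+\sum_{t=0}^{H-1}\lambda\big((v_t\cup F_{t+1})\setminus F_t\big)\Big].$$

A constraint $i\in v_t$ is either charged at time $t$ or was charged when it first entered the cover. Every cover therefore satisfies
$$\sum_i\lambda_ip_i\le\mathrm{cost}(F).\tag{3}$$

The third proposition is the main tool.

**Proposition 3 (Register Compression).** Consider a controller with a cover $F$ and memory $y=(z,x)$. Here $z\in\mathcal Z$, and the *register* $x$ is a subset of a finite set $\Omega$ with $|x|\le K$. Let the *stage* $\kappa(z)$ take values in a totally ordered set, and let $q_\kappa$ be the probability that stage $\kappa$ occurs. Suppose that there are an integer $N\ge1$, numbers $c_\kappa\ge0$ and sets $G_\kappa$ with $\lambda(G_\kappa)\le Nc_\kappa$ such that:

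- **(A1)** Every step of positive probability has $\kappa(z_{t+1})\ge\kappa(z_t)$, and has $x_{t+1}\supseteq x_t$ in the case of equality.
- **(A2)** If $(t,s,z,x)$ and $(t,s,z,x')$ are reachable and $\kappa=\kappa(z)$, then $F_t(s,z,x)\subseteq G_\kappa$ and $\lambda\big(F_t(s,z,x')\setminus F_t(s,z,x)\big)\le c_\kappa$.

Then for every integer $\ell\ge6$ there is a mixture of controllers, each with a cover $F'$, as follows. The memory of each consists of $z$, a counter $n\in\{0,\dots,N\}$ and an index, and takes at most $|\mathcal Z|N2^\ell$ values. Moreover:

- **(a)** Under the mixture, $(s_t,z_t,a_t,s_{t+1},z_{t+1})$ has its original law for every $t$.
- **(b)** The mean cost of $F'$ is at most
$$\mathrm{cost}(F)+\frac{8K}{\ell}\ln\Big(1+\frac{4|\Omega|}{\ell}\Big)\sum_\kappa c_\kappa q_\kappa .$$
- **(c)** At a reachable point, $F'_t=G_{\kappa(z)}$ if $n=N$. Otherwise $F'_t=F_t(s,z,x)$ for some $x$ such that $(t,s,z,x)$ was reachable originally.

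**Remark 2.** At each $(t,s,z)$ and each counter value, the new controller can index a list of fewer than $2^\ell$ likely register values. The remaining probability is spread thinly and is resampled. All times and states use the same random numbers, so they tend to select the same values. Each resampling then removes about $\ell$ bits of entropy from the register. Entropy enters only when elements are added, so resampling is rare however long the horizon is.

### 4.2 Arbitrary Dynamics

Fix $\pi$ and $\lambda$, and put $W=\sum_i\lambda_ip_i(\pi)=\mathbb E_\pi\lambda(B_H)$. Define the *scale* $u_t$ to be $0$ if $B_t=\emptyset$. Otherwise let it be the integer power of two with $u_t\le\lambda(B_t)<2u_t$.

If $i$ is the heaviest member of $B_t$, then $\lambda_i\le\lambda(B_t)\le m\lambda_i$. The scale therefore takes at most $1+m(2+\log_2m)\le2m^2$ values. It never decreases, so the scales that occur in one episode sum to at most $2u_H$. If $q_u$ is the probability that scale $u$ occurs, then
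$$\sum_uu\,q_u\le2W.\tag{4}$$
Each scale is entered at most once, so $q_u$ is determined by the laws of the steps. Finally, let $G_u=\{i:\lambda_i<2u\}$. Then $B_t\subseteq G_{u_t}$ and $\lambda(G_u)\le2mu$.

**Theorem 1 (Square-Root Law).** Let $b\ge8\log_2(2m)$. For every instance with $m$ constraints and every policy $\pi$, there is a $b$-bit controller $\sigma$ with $\mathcal J(\sigma)=\mathcal J(\pi)$ and
$$p_i(\sigma)\le\Big(1+23\sqrt{\tfrac mb\ln\big(1+\tfrac{8m}{b}\big)}\Big)\,p_i(\pi)\qquad\text{for all } i .$$

*Proof.* Put
$$\ell=\lceil b/2\rceil\ge8,\qquad g=\ln(1+4m/\ell),\qquad K=\sqrt{m\ell/(16g)} .$$
Since $g\le4m/\ell$, we have $K\ge\ell/8\ge1$.

Fix $\lambda$. Call the constraints in $T_u=\{i:\lambda_i<2u/K\}$ *light* at scale $u$. Then $T_u\subseteq G_u$ and $\lambda(T_u)\le2mu/K$. Let $x_t=B_t\setminus T_{u_t}$. If $u_t>0$, each member of $x_t$ weighs at least $2u_t/K$ and their total is below $2u_t$. Hence $|x_t|\le K$.

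Apply Proposition 1 to $y_t=(u_t,x_t)$, and use the cover $F=T_u\cup x$. Its cost depends only on the laws of the steps, so we may compute it under $\pi$. There the sets $F_t=T_{u_t}\cup B_t$ increase and $v_t\subseteq F_{t+1}$. The cost telescopes:
$$\mathrm{cost}(F)=\mathbb E_\pi\lambda(F_H)\le(1+2m/K)\,W .$$

Now apply Proposition 3 with $z=\kappa=u$, $\Omega=[m]$, $c_u=2u$, $N=m$ and the sets $G_u$. Condition (A1) holds because $B_t$ increases and the light set is fixed within a scale. Condition (A2) holds because every reachable register has $x\subseteq G_u$ and $\lambda(x)\le2u$. By (a), the resulting mixture has return $\mathcal J(\pi)$. By (b), (3) and (4), it satisfies
$$\sum_i\lambda_ip_i\le\Big(1+\frac{2m}K+\frac{32Kg}\ell\Big)W=\Big(1+16\sqrt{mg/\ell}\Big)W .$$
Since $\ell\ge b/2$ and $16\sqrt2<23$, this factor is at most the one claimed.

Each controller in the mixture has at most $2m^2\cdot m\cdot2^\ell$ memory values. Proposition 2 gives one controller with at most $4m^42^\ell$ values. This is at most $2^b$, because $b-\ell\ge4\log_2m+2$. ∎

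### 4.3 Systems of Bounded Size

When the state has far fewer than $\sqrt{mb}$ bits, the price is lower. A stretch of past violations can then be replaced by a fictitious one that is determined by a single past state.

**Theorem 2 (Dependence on the Size of the System).** Let $L=\lceil\log_2(3m)\rceil$ and $b\ge10L^2$. Then
$$\Gamma(m,b,H,d)\le84L+384L^2\,d/b .$$

*Proof.* Fix an instance, a policy $\pi$ and weights $\lambda$.

**Step 1: words.** List the members of $B_t$ in order of first violation, breaking ties by index, and repeat each $i$ exactly $\lceil m\lambda_i/u_t\rceil$ times. The result is a word of length $k_t<3m$. Within a scale, it changes only by appending letters.

Apply Proposition 1 to the pair (scale, word). Let the cover be the set of letters in the word. Its cost is $W$. We will use the following fact.

($*$) Suppose that two words have the same scale $u>0$ and the same length, and agree outside their last $h$ positions. Then the letters that occur only in the second have total weight at most $hu/m$.

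Indeed, all $\lceil m\lambda_i/u\rceil$ copies of such a letter $i$ lie in those $h$ positions.

**Step 2: blocks and tags.** For $0\le j<L$, let $k_{>j}$ denote $k$ with binary digits $0,\dots,j$ set to zero. If digit $j$ of the length $k$ is 1, *block $j$* consists of positions $k_{>j}+1,\dots,k_{>j}+2^j$. The blocks partition the word.

Call a step *changing* if it takes $(u,k)$ to a different pair $(u',k')$. If $u'\ne u$, let $j^*=L-1$. Otherwise let $j^*$ be the highest digit in which $k$ and $k'$ differ. Put $\alpha=k'_{>j^*}$, and call the blocks after position $\alpha$ *new*. The *context* of the step consists of $(t+1,s_{t+1},u',k',\alpha)$ and the first $\alpha$ letters of the new word.

Before the episode, draw a table with one independent entry for each context of positive probability under $\pi$. The entry is a word drawn from the conditional law, under $\pi$, of the word after a changing step with that context. Modify the controller so that, after each changing step, it replaces its word by the table entry.

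The entries for time $t+1$ are independent of those used earlier. By induction on $t$, after averaging over the table, the triple (state, scale, word) has its law under $\pi$ both before and after replacement. The steps, taken before replacement, therefore keep their laws too.

By ($*$), a replacement adds to the cost at most $u'/m$ times the total length of the new blocks. Block $j$ is new only when the pair
$$\kappa_j=(u,\lfloor k/2^j\rfloor)$$
increases lexicographically to a value whose second entry is positive. This happens at most $3m/2^j$ times per scale. Replacements thus add at most $3Lu$ at scale $u$. By (4), the mean cost is at most $(1+6L)W$.

For a fixed table, the word need not be stored. Keep $(u,k)$ and registers $x_0,\dots,x_{L-1}$. At a changing step, empty the registers $x_0,\dots,x_{j^*}$, and then put the *tag* $(t+1,s_{t+1},k',\alpha)$ into $x_j$ for each new block $j$. While $\kappa_j$ is constant, neither $x_j$ nor any letter up to the end of block $j$ changes.

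The word can now be decoded from the highest block down. The scale, the higher blocks and the tag in $x_j$ identify a context, and its table entry contains block $j$. The set $\Omega$ of tags has at most $9m^22^d$ elements.

**Step 3: compression.** Put $\ell=\lceil b/(2L)\rceil\ge5L$. For $j=0,1,\dots,L-1$ in turn, apply Proposition 3 to the register $x_j$ of every controller in the current mixture. Let $z$ be all the remaining memory. Take the stage $\kappa_j$, the sets $G_u$, and
$$K=1,\qquad c_{\kappa_j}=2^{j+1}u/m,\qquad N=m^2 .$$

Condition (A1) holds after Step 2. Earlier applications preserve it by (a), since $(u,k,x_j)$ was part of their $z$.

For (A2), use (c) for the earlier applications. If an earlier counter equals $N$, the cover is $G_u$ whatever $x_j$ is. Otherwise the cover is the letter set of a word of scale $u$ and length $k$ whose blocks above $j$ are determined by $z$. Two such words agree outside their last $2^{j+1}$ positions, so ($*$) gives (A2).

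Each scale contains at most $3m/2^j+1\le6m/2^j$ values of $\kappa_j$. By (4), the mean of $\sum_\kappa c_\kappa q_\kappa$ is at most $24W$. Also $\ln(1+4|\Omega|/\ell)\le\ln(9m^22^d)\le d+2L$. After all $L$ applications, the return is $\mathcal J(\pi)$ and the mean cost is at most
$$\Big(1+6L+\frac{192L(d+2L)}{\ell}\Big)W\le\Big(84L+\frac{384L^2d}{b}\Big)W .$$

By (3) and Proposition 2, we obtain one controller with at most $(m+2)\cdot2m^2\cdot3m\cdot(m^22^\ell)^L$ memory values. Since $L\ge3$, this takes at most $4L+2L^2+L\ell\le5L^2+b/2\le b$ bits. ∎

## 5 Lower Bound

The hard system shows the agent a random word and then erases it one symbol at a time. In each round the agent must complete the visible prefix, and different completions violate mostly different constraints. A policy that sees the running maxima can repeat the original word. A small controller cannot.

**Theorem 3 (Lower Bound).** Let $r,b\ge1$ be integers and let $0<\delta\le1/(16r)$. There is an instance with at most $64r^2b$ constraints, costs in $\{0,1\}$, horizon $H=r+2$ and $H|\mathcal S|\le2^{9rb}$ such that:

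1. a deterministic MMDP policy has return $1$ and $p_i=\delta$ for all $i$;
2. every $b$-bit controller $\sigma$ has $\max_ip_i(\sigma)\ge\frac{r+2}4\,\delta\,\mathcal J(\sigma)$.

*Proof.* Let $q=2^{b+1}$, $Q=16r$ and $k=r(b+1)+2\le4rb$.

**An expanding code.** We claim that there are maps $g_1,\dots,g_k:[q]^r\to\mathbb Z_Q$ such that every set $X$ of $h$ words, with $1\le h\le r+1$, satisfies
$$\big|\{(j,g_j(x)):j\in[k],\ x\in X\}\big|>kh/2.\tag{5}$$
Choose all values independently and uniformly, and reveal the $kh$ values for $X$ one at a time. Each repeats an earlier pair with conditional probability at most $r/Q=1/16$. So at least $kh/2$ repeats occur with probability at most $2^{kh}16^{-kh/2}=2^{-kh}$. A union bound over $X$ gives a failure probability of at most $\sum_{h\ge1}(q^r2^{-k})^h=\sum_{h\ge1}4^{-h}<1$. This proves the claim.

**The instance.** The constraints are indexed by $[k]\times\mathbb Z_Q$ and have threshold $0$. The actions are the words in $[q]^r$.

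At time $0$, one designated action *declines*. It earns nothing and leads to a safe absorbing state. Every other action *accepts* and earns $1$. There are no other rewards. After acceptance, with probability $Q\delta$, the system draws $x\in[q]^r$ and $\zeta\in\mathbb Z_Q$ uniformly and independently. Otherwise it moves to the absorbing state.

If $x$ was drawn, the state at time $t=1,\dots,r+1$ is $(x_1,\dots,x_{r+1-t};\zeta)$. The first $r+1-t$ symbols of the action are overwritten by this prefix, which gives a word $x^{(t)}$. The transition has cost $1$ exactly for the constraints $(j,g_j(x^{(t)})+\zeta)$, $j\in[k]$. The last transition leads to the absorbing state.

There are $kQ\le64r^2b$ constraints and at most $2Qq^r$ states. Hence
$$\log_2(H|\mathcal S|)\le\log_2(r+2)+\log_2(32r)+r(b+1)\le9rb .$$

**Part 1.** Accept, and play $x$ in every round. The state shows $x$ at time $1$. By (5) with $h=2$, distinct words violate distinct sets of constraints, so afterwards the running maxima and $\zeta$ determine $x$. Since $\zeta$ is uniform, each constraint is violated with probability $Q\delta/Q=\delta$.

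**Part 2.** Fix all the random numbers of the controller, which makes it deterministic. Suppose that it accepts. Condition on $\zeta$ and on the event that $x$ is drawn. Then $x$ is still uniform.

At time $t\ge2$, let $j=r+2-t$ be the position just erased. Given $x_1,\dots,x_{j-1}$, the word $x^{(t)}$ belongs to a fixed list of at most $2^b$ words, one for each memory value. Hence $x^{(t)}_j=x_j$ with probability at most $2^b/q=1/2$. All earlier words have $j$-th symbol $x_j$, so $x^{(t)}$ is new with probability at least $1/2$.

The expected number of distinct words is therefore at least $1+r/2$. By (5), the expected number of violated constraints is at least $k(r+2)/4$. The word $x$ is drawn with probability $\mathcal J(\sigma)Q\delta$, so
$$\sum_ip_i(\sigma)\ge\mathcal J(\sigma)\,Q\delta\,k(r+2)/4 .$$
Dividing by the number $kQ$ of constraints completes the proof. ∎

## 6 Consequences for State-wise Constrained Policy Optimization

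**Corollary 1 (The Price of Forgetting).** For $b\ge8\log_2(2m)$,
$$\frac1{32}\sqrt{\frac mb}\ \le\ \Gamma(m,b)\ \le\ 1+23\sqrt{\frac mb\ln\Big(1+\frac{8m}b\Big)} .$$
For $b\ge10\lceil\log_2(3m)\rceil^2$, let $\Phi=1+\min\{H,\sqrt{m/b},d/b\}$. Then
$$\Phi/37\ \le\ \Gamma(m,b,H,d)\ \le\ O(\log^2m)\,\Phi .$$

*Proof.* The upper bounds are (2) and Theorems 1 and 2.

For the first lower bound, apply Theorem 3 with $r=\lfloor\sqrt{m/b}/8\rfloor$. For the second, take $r=\lfloor\min\{H-2,\sqrt{m/b}/8,d/(9b)\}\rfloor$, which gives $\Gamma\ge(\Phi-1)/36$. If $r<1$ in either case, the same inequality follows from $\Gamma\ge1$. Finally, $\Gamma\ge1$ and $\Gamma\ge(\Phi-1)/36$ together give $\Gamma\ge\Phi/37$. ∎

A designer will often keep the risk levels fixed and give up return instead. The same law governs that loss.

**Corollary 2 (Return at Exact Risk Levels).** Suppose that rewards are nonnegative and that some policy never violates a constraint. Then a $(b+1)$-bit controller is feasible for (1) and earns at least a fraction $1/\Gamma(m,b)$ of the optimum. Conversely, for $m\ge64b$, there are such instances in which no feasible $b$-bit controller earns more than a fraction $32\sqrt{b/m}$.

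*Proof.* By the argument for (2), the violation-free policy can be made memoryless. Use one extra bit to run a compressed optimal policy with probability $1/\Gamma(m,b)$, and the violation-free policy otherwise.

For the converse, use Theorem 3 with $r=\lfloor\sqrt{m/b}/8\rfloor$ and $\delta_i=\delta$. Declining is violation-free, the optimum is $1$, and feasibility forces $\mathcal J(\sigma)\le4/(r+2)$. ∎

SCPO and ASCPO use real-valued maxima and their moments. The upper bound extends to these with a logarithmic increase in $m$.

**Corollary 3 (Whole Distributions).** Let $0<\delta\le1/2$ and $\Gamma'=2\,\Gamma(m\lfloor\log_2(1/\delta)\rfloor,b)$. For every policy $\pi$ there is a $b$-bit controller $\sigma$ with $\mathcal J(\sigma)\ge\mathcal J(\pi)$ and
$$\Pr_\sigma(\mathcal D_i>w)\le\Gamma'\max\{\Pr_\pi(\mathcal D_i>w),\ \delta\}\qquad\text{for all } i\text{ and all } w\in\mathbb R .$$
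If the costs lie in $[0,1]$, then $\mathbb E_\sigma\mathcal D_i^h\le\Gamma'(\mathbb E_\pi\mathcal D_i^h+\delta)$ for every $h>0$.

*Proof.* For each integer $1\le j\le\log_2(1/\delta)$, let $w_{ij}$ be the least $w$ with $\Pr_\pi(\mathcal D_i>w)\le2^{-j}$. Treat each pair $(C_i,w_{ij})$ as a constraint, and let $\sigma$ be given by Definition 2.

Fix $i$ and $w$, and put $\rho=\max\{\Pr_\pi(\mathcal D_i>w),\delta\}$. If $\rho>1/2$, the claim is trivial. Otherwise let $j=\lfloor\log_2(1/\rho)\rfloor$. Then $w\ge w_{ij}$, so $\Pr_\sigma(\mathcal D_i>w)\le(\Gamma'/2)2^{-j}\le\Gamma'\rho$. The moment bound follows by integrating against $hw^{h-1}\,dw$ over $[0,1]$. ∎

The costs in Theorem 3 are binary, so $\mathbb E\,\mathcal D_i=p_i$ there. That lower bound therefore applies to the expectation constraints of SCPO as well.

## 7 Conclusion

When nothing is assumed about the dynamics, replacing $m$ running maxima by $b$ bits costs a worst-case factor of about $\sqrt{m/b}$ in the violation probabilities. An exponentially large augmentation is necessary for any constant factor, while a polynomially large one already gives $O(\sqrt m)$.

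Three questions remain open. The bounds for arbitrary dynamics differ by a factor of order $\sqrt{\log(2m/b)}$. Theorem 1 needs $8\log_2(2m)$ bits, so it does not cover memoryless policies. Finally, the controllers are constructed from exact probabilities under the given policy, and we do not show that they can be computed or learned efficiently.

## Appendix A. Additional Proofs

### A.1 Proof of Proposition 1

As the three kernels of the controller, use the conditional laws under $\pi$ of $y_0$ given $s_0$, of $a_t$ given $(s_t,y_t)$, and of $y_{t+1}$ given $(s_t,y_t,a_t,s_{t+1})$. The pair $(s_0,y_0)$ has the right law. In both processes, $s_{t+1}$ has law $P(\cdot\mid s_t,a_t)$ given $(s_t,y_t,a_t)$. So if $(s_t,y_t)$ has the right law, then so does the step at time $t$, and hence so does $(s_{t+1},y_{t+1})$. ∎

### A.2 Proof of Proposition 2

The vector $(\mathcal J,p_1,\dots,p_m)$ is a continuous function of the kernels of a controller with $Y$ memory values. Its range is compact, and so is the convex hull $\mathcal K$ of that range. Let $\mathcal K_0=\{p:(\mathcal J(\pi),p)\in\mathcal K\}$, which is compact, convex and nonempty.

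Suppose that $\mathcal K_0$ misses the closed convex set $\{p:p\le\Gamma p(\pi)\}$. Strict separation gives $\lambda$ and $\varepsilon>0$ with $\lambda\cdot p\ge\Gamma\lambda\cdot p(\pi)+\varepsilon$ on $\mathcal K_0$. Here $\lambda\ge0$, because the second set is unbounded below in every coordinate. A small perturbation makes $\lambda$ positive and keeps $\lambda\cdot p>\Gamma\lambda\cdot p(\pi)$ on $\mathcal K_0$. This contradicts the hypothesis.

So some $p\in\mathcal K_0$ satisfies $p\le\Gamma p(\pi)$. By Carathéodory's theorem in $\mathbb R^{m+1}$, the point $(\mathcal J(\pi),p)$ is attained by a mixture of at most $m+2$ controllers. Store the choice among them in the memory. ∎

### A.3 Proof of Proposition 3

**Construction.** Draw independent mean-one exponential *seeds* $\eta^{\kappa,n}_x$, one for every stage $\kappa$, every $1\le n\le N$ and every $x\subseteq\Omega$. We define a controller for each value of the seeds.

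The controller runs the original kernels on $(z,x)$ and keeps a counter $n$. The counter is set to $0$ at time $0$ and whenever the stage changes. Call $\xi=(t,s,z)$ a *site*. A run *arrives* at a site through the initial draw, a step, or a refresh as defined below. It then *settles* before taking its next action.

By induction on $t$, and then on $n$, let $\nu_{\xi,n}(x)$ be the probability, given the seeds, that the run arrives at $\xi$ with counter $n$ and register $x$. An arrival is treated as follows, where $\kappa=\kappa(z)$.

- *Case $n<N$.* Let $\theta$ be the $2^\ell$-th largest value of $\nu_{\xi,n}$, counted with multiplicity, or $0$ if there are fewer atoms. Put $f_{\xi,n}=\min\{\nu_{\xi,n},\theta\}$. With probability $f_{\xi,n}(x)/\nu_{\xi,n}(x)$, the run is *refreshed*. It then arrives at $\xi$ again, with counter $n+1$ and register
$$x^*_{\xi,n}=\operatorname*{argmin}_{x':\,f_{\xi,n}(x')>0}\ \eta^{\kappa,n+1}_{x'}\big/f_{\xi,n}(x').$$
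Otherwise it settles.
- *Case $n=N$.* The register is redrawn with fresh randomness from the normalization of $\nu_{\xi,N}$, and the run settles.

Write $|f|$ for the total mass of $f$. For $n<N$, the settled mass $\nu_{\xi,n}-f_{\xi,n}$ has fewer than $2^\ell$ atoms. If $\theta>0$, then at least $2^\ell$ atoms of $f_{\xi,n}$ equal $\theta$. In all cases,
$$f_{\xi,n}(x)\le2^{-\ell}|f_{\xi,n}|\qquad\text{for all } x.\tag{6}$$

**Memory.** For $n<N$, store the index of $x$ among the settled atoms at $(\xi,n)$. For $n=N$, no index is needed. The redrawn register is used only within one step, and the memory update can draw it from its conditional law given the site and the action. The memory thus takes at most $|\mathcal Z|(N(2^\ell-1)+1)\le|\mathcal Z|N2^\ell$ values.

The seeds matter only through the finitely many choices $x^*_{\xi,n}$, so we obtain a mixture. From now on, probabilities include the seeds.

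**Proof of (a).** A refresh or a redraw selects a register that already arrives at that site with positive probability. By induction, runs visit only points that were reachable originally. By (A1), the pair $(\kappa,n)$ then never decreases lexicographically along a run. Hence $f_{\xi,n}$ depends only on the seeds with superscript at most $(\kappa,n)$.

The minimum of independent exponential variables is attained at each one with probability proportional to its rate. So, given those seeds, $x^*_{\xi,n}$ has law $f_{\xi,n}/|f_{\xi,n}|$. The refresh replaces the measure $f_{\xi,n}$ by an atom of mass $|f_{\xi,n}|$ at $x^*_{\xi,n}$, and this change has mean zero.

It follows that $(s_t,z_t,x_t)$ has the same law on first arrival and after settling. Between these operations the original kernels are used. By induction on $t$:

($**$) The step from the settled point at time $t$ to the first arrival at time $t+1$ has its original law.

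This proves (a).

**The number of refreshes.** Fix a stage $\kappa$. Let $A_n$ be the event that the counter takes the value $n$ in this stage, and put $\beta_n=\Pr(A_n)$. On $A_n$ with $n\ge1$, let $X_n^-$ and $X_n$ be the registers just before and just after the $n$-th refresh. Put $X_0=\emptyset$.

By (A1), $X_n^-\supseteq X_{n-1}$. Let $\Delta_n=X^-_n\setminus X_{n-1}$. The sum of the $|\Delta_n|$ is at most the size of the register on entering the stage plus the number of elements added by steps within it. By ($**$), this quantity has its original expectation. Therefore
$$\sum_{n=1}^N\mathbb E\big[|\Delta_n|\mathbf 1_{A_n}\big]\le Kq_\kappa.\tag{7}$$

Let $\mathcal E_n$ denote the seeds with superscript at most $(\kappa,n)$, and let $\mathrm{Ent}$ denote Shannon entropy in nats. Define
$$h_n=\beta_n\,\mathrm{Ent}(X_n\mid\mathcal E_n,A_n),\qquad h_n^-=\beta_n\,\mathrm{Ent}(X_n^-\mid\mathcal E_{n-1},A_n),$$
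with value $0$ if $\beta_n=0$. Then $h_0=0$ and $h_N\ge0$.

*Entropy gained between refreshes.* We have $A_n\subseteq A_{n-1}$, and conditioning on $\mathbf 1_{A_n}$ does not increase entropy. Hence
$$\beta_n\,\mathrm{Ent}(X_{n-1}\mid\mathcal E_{n-1},A_n)\le h_{n-1}.$$
Put $g=\ln(1+4|\Omega|/\ell)$, and consider the law on subsets of $\Omega$ proportional to $e^{-g|\Delta|}$. Its normalizing constant is $(1+e^{-g})^{|\Omega|}\le e^{\ell/4}$. Entropy is at most cross-entropy, so every random subset $\Delta$ has $\mathrm{Ent}(\Delta)\le g\,\mathbb E|\Delta|+\ell/4$. Since $X_n^-=X_{n-1}\cup\Delta_n$,
$$h_n^-\le h_{n-1}+g\,\mathbb E\big[|\Delta_n|\mathbf 1_{A_n}\big]+\beta_n\ell/4.\tag{8}$$

*Entropy lost at a refresh.* Condition on $\mathcal E_{n-1}$ and $A_n$, and write $\eta=\eta^{\kappa,n}$. The site $\xi$ of the refresh and $X_n^-$ have joint law proportional to $f_{\xi,n-1}(x)$. These weights do not depend on $\eta$. So $\eta$ keeps its law and is independent of $\xi$. Consequently $X_n=x^*_{\xi,n-1}$ has the same law as $X_n^-$, and
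$$\mathrm{Ent}(X_n\mid\eta)=\mathrm{Ent}(X_n^-)-I(X_n;\eta).$$

Given $\xi$, put $\mu=f_{\xi,n-1}/|f_{\xi,n-1}|$. The minimum $\eta_{X_n}/\mu(X_n)$ is exponential with mean one. By (6), $\mu\le2^{-\ell}$, so $\mathbb E\,\eta_{X_n}\le2^{-\ell}$.

We use the variational inequality of Donsker and Varadhan (1983). If $\psi$ is bounded above and $\tilde X$ is a copy of $X_n$ independent of $\eta$, then
$$I(X_n;\eta)\ge\mathbb E\,\psi(X_n,\eta)-\ln\mathbb E\,e^{\psi(\tilde X,\eta)} .$$
Take $\psi(x,\eta)=-2^\ell\eta_x$. The first term is at least $-1$, and $\mathbb E\,e^{\psi(\tilde X,\eta)}=1/(1+2^\ell)$. Thus $I(X_n;\eta)\ge\ell\ln2-1\ge\ell/2$, because $\ell\ge6$. Averaging over $\mathcal E_{n-1}$ gives
$$h_n\le h_n^--\beta_n\ell/2.\tag{9}$$

Adding (8) and (9) over $n=1,\dots,N$ and using (7), we obtain
$$\sum_{n=1}^N\beta_n\le\frac{4Kg}{\ell}\,q_\kappa.\tag{10}$$

**Proof of (b) and (c).** Let $F^{\rm arr}_t$ and $F^{\rm set}_t$ be the original cover evaluated on first arrival and after settling. Define $F'_t=F_t^{\rm set}$ if $n<N$, and $F'_t=G_\kappa$ if $n=N$. This gives (c), and (A2) gives $F'_t\supseteq F_t^{\rm set}$. Hence
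$$\lambda\big((v_t\cup F'_{t+1})\setminus F'_t\big)\le\lambda\big((v_t\cup F^{\rm arr}_{t+1})\setminus F^{\rm set}_t\big)+\lambda\big(F'_{t+1}\setminus(F^{\rm arr}_{t+1}\cup F'_t)\big).$$
Likewise, $\lambda(F'_0)\le\lambda(F_0^{\rm arr})+\lambda(F_0'\setminus F_0^{\rm arr})$. By ($**$), the first terms on the right sum to $\mathrm{cost}(F)$ in expectation.

If no refresh occurs, the second term is zero. Indeed, either $n<N$ and $F'_{t+1}=F^{\rm arr}_{t+1}$, or the counter was already $N$ in the same stage and $F'_{t+1}=F'_t$. If refreshes occur and the counter stays below $N$, the term is at most $c_\kappa$ by (A2). If they bring the counter to $N$, which happens at most once per stage, it is at most $\lambda(G_\kappa)\le Nc_\kappa$. The same cases apply at time $0$.

Since $\beta_n$ is nonincreasing, the mean extra cost in stage $\kappa$ is at most
$$c_\kappa\Big(\sum_{n=1}^N\beta_n+N\beta_N\Big)\le2c_\kappa\sum_{n=1}^N\beta_n .$$
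Applying (10) and summing over stages proves (b). ∎
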